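# Multiplicative Chaos and Freezing in the Non-Local Means Filter with the Multiscale Patch Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of the weights of the Non-Local Means Filter with the multiscale patch kernel of Buades, Coll and Morel, for a Hölder image in additive Gaussian noise. The patches overlap and the sample is not split. We assume that the patch radius $K$ grows like a power $R^\theta$ of the search radius, that the image varies by $o(K^{-1/2})$ over the width of the search window, and that the bandwidth is $H^2=\sigma^2/(\gamma K)$ with $\gamma$ fixed. A transition occurs at $\gamma_c=2/\sqrt{2\theta+\min(\theta,1)}$. For $\gamma\le\gamma_c$ the weights converge to a normalized Gaussian multiplicative chaos if $\theta\ge1$, and to the uniform law if $\theta<1$. For $\gamma>\gamma_c$ they freeze on the best matching patches and have a Poisson–Dirichlet limit. We also obtain the limit law of the best matches and the exact limit of the risk, which is positive for every $\gamma$.

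## 1 Introduction

An image $f$ is observed on the uniform grid $\mathbf I$ of $n=N^2$ pixels of the unit square:
$$Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathbf I, \tag{1}$$
where the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables. The Non-Local Means Filter of Buades, Coll and Morel (2005 [7]) is
$$\widehat f(x_0)=\sum_x\widehat w(x)Y(x),\qquad \widehat w(x)=\frac{e^{-d^2(x)/H^2}}{\sum_{x'}e^{-d^2(x')/H^2}}. \tag{2}$$
The sums run over a search window of radius $R$ pixels around $x_0$. The quantity $d^2(x)$ is a weighted mean square difference between the patches of radius $K$ pixels at $x$ and at $x_0$.

Risk bounds for filters of this kind were proved by Arias-Castro, Salmon and Willett (2012 [2]), Maleki, Narayan and Baraniuk (2012 [17]), and Jin, Grama, Kervrann and Liu (2017 [14]). Duval, Aujol and Gousseau (2011 [9]) studied the choice of parameters. Frosio and Kautz (2019 [11]) showed in a toy model that selecting the nearest patches biases the estimate.

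Our starting point is the work of Jin, Grama and Liu (2012 [13]). They bound the risk by comparing the weights with "Oracle" weights computed from $f$. The comparison is made for the rectangular patch kernel and a split sample, and it requires $1/(KH^2)$ to be below a constant. Their experiments use the whole sample and another kernel, which they attribute to [7]:
$$\kappa_0(y)=\sum_{k=\max(1,\|y\|_\infty)}^{K}\frac1{(2k+1)^2},\qquad y\in\mathbb Z^2. \tag{3}$$
Their tuning $H=0.4\sigma+2$ puts $\gamma=\sigma^2/(KH^2)$ near $0.4$. This raises a question: *with the kernel $\kappa_0$ and $\gamma$ of order one, what do the weights converge to?*

We answer it for every $\gamma>0$, under assumptions which include the window and all the patch exponents considered in [13]. The Oracle weights are then asymptotically uniform, and the true weights behave quite differently. The reason is that $\kappa_0(y)$ decays like $1/(4\|y\|_\infty)$, and in two dimensions this is exactly the decay which produces logarithmic correlations. The patch distance is the sum of a log-correlated field, coming from the squares of the noise, and a nearly independent field of comparable variance, coming from the cross products. The first creates a multiplicative chaos. The two together determine when the weights freeze. The filter keeps an explicit fraction of the noise at $x_0$, and this fraction stops growing at the freezing point.

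Related phenomena are known in other models. Biroli and Mézard (2024 [4]) and Zavatone-Veth and Pehlevan (2024 [21]) connected kernel estimators built from independent high-dimensional data with the random energy model [8, 6]. Gaussian multiplicative chaos is due to Kahane (1985 [16]); non-Gaussian versions are studied in [15, 3]. Arguin and Zindy (2014 [1]) proved Poisson–Dirichlet statistics for a log-correlated Gaussian field. The closest analogues of our Theorem 1 are the Cox limits of Bovier and Hartung (2014 [5]) for two-speed branching Brownian motion and of Fels and Hartung (2020 [10]) for the scale-inhomogeneous Gaussian free field.

Those results do not cover patch distances, which are quadratic forms in one common noise. Our main step is to condition on the absolute values of the noise. This fixes the log-correlated field and turns the cross products into weighted autocorrelations of random signs. For one shift the products of signs are independent, as observed by Mercer (2006 [18]). For several shifts we use the high-temperature expansion of the Ising model [20]. The chaos is then identified by the usual $L^2$ method.

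Section 2 states the limit theorems for the best matches and the weights, and Section 3 the limit theorem for the filter. Section 4 evaluates the constants and Section 5 concludes. The proofs are in Section 6.

## 2 Main results

### 2.1 Notations

Let $h$ and $\eta$ be the half-widths of the search window and of the patches, so that $R=Nh$ and $K=N\eta$ are integers. The window has $M=(2R+1)^2$ pixels. We label the pixel $x_0+z/N$ by $z\in\mathbb Z^2$ and write
$$|z|=\|z\|_\infty,\quad \xi(z)=\varepsilon(z)/\sigma,\quad \mathbf V=\{x\in\mathbb Z^2:0<|x|\le R\},\quad Q=[-1,1]^2 .$$
Put $\kappa=\kappa_0$. This kernel vanishes for $|y|>K$, and $\sum_y\kappa(y)=K$. The patch distance is
$$d^2(x)=\frac1K\sum_y\kappa(y)\big(Y(x+y)-Y(y)\big)^2,\qquad x\in\mathbf V. \tag{4}$$
As in the algorithm of [13], we set $d^2(0)=\max_{x\in\mathbf V}d^2(x)$. We use only the consequence $\widehat w(0)\le1/M$.

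Limits are taken as $n\to\infty$, with $\sigma,L,\beta,c_0,\theta,\gamma>0$ fixed. The assumptions are as follows.

* **(A1)** The square of half-width $h+\eta$ centered at $x_0$ lies inside the image, and on it $f$ is $\beta$-Hölder with constant $L$ for the supremum norm.
* **(A2)** $R\to\infty$, $K\sim c_0R^\theta$ and $Kh^{2\beta}\to0$.
* **(A3)** $H^2=\sigma^2/(\gamma K)$.

In [13], $h$ is a constant times $n^{-1/(2\beta+2)}$ and $\eta$ is a constant times $n^{-\alpha}$, with $\frac{(1-\beta)^+}{2\beta+2}<\alpha<\frac12$. All these choices satisfy (A2), with $\theta=(1-2\alpha)(\beta+1)/\beta<2$.

Define
$$\theta_1=\min(\theta,1),\qquad v=2\theta+\theta_1,\qquad \gamma_c=2/\sqrt v . \tag{5}$$
Note that $\gamma_c^2\theta_1\le4/3$.

### 2.2 The limit measures

Let $\omega=\lim R/K\in[0,\infty]$ and $\Phi(z)=\frac14(|z|^{-1}-\omega)^+$ for $z\in\mathbb R^2\setminus\{0\}$. Let $W$ be a white noise on $\mathbb R^2$. For $u\in Q$ and $0\le\delta\le1$ put
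$$\Phi_u^\delta(z)=\big(\Phi(z-u)-\Phi(z)\mathbf 1_{|z|>2}\big)\mathbf 1_{|z-u|>\delta}. \tag{6}$$
The subtracted term does not depend on $u$; it ensures square integrability at infinity. For $\delta>0$ define
$$X_\delta(u)=\sqrt2\,W(\Phi_u^\delta),\qquad \mu_\gamma^\delta(du)=\exp\Big(\gamma X_\delta(u)-\gamma^2\int_{\delta<|z|\le1}\Phi^2\Big)du . \tag{7}$$
We check in Section 6.1 that, for $\gamma\le\gamma_c$, the measures $\mu^\delta_\gamma$ converge as $\delta\to0$ to a measure $\mu_\gamma$ with $0<\mu_\gamma(Q)<\infty$ almost surely. Put $\overline\mu_\gamma=\mu_\gamma/\mu_\gamma(Q)$.

If $\theta<1$, then $\Phi=0$ and $\overline\mu_\gamma$ is the uniform law on $Q$. If $\theta\ge1$, the limit of $X_\delta$ has covariance $\ln(1/|u-u'|)+O(1)$, and $\mu_\gamma$ is a Gaussian multiplicative chaos with parameter $\gamma$.

Let $a=(a_y)_{y\in\mathbb Z^2}$ be independent standard normal variables, independent of $W$. They represent the noise around $x_0$. Put
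$$q_\gamma=\frac{(\pi^2-8)\gamma}{4+(\pi^2-8)\gamma},\qquad \nu_\gamma=\mathcal N(q_\gamma a_0,\,1-q_\gamma). \tag{8}$$

### 2.3 The best matching patches

Define
$$\mathcal D=K+\sum_z\kappa(z)\xi(z)^2+\sum_{|z|>2R}\kappa(z)\big(\xi(z)^2-1\big),\qquad m_R=2\sqrt v\,\ln R-\frac{\sqrt v}4\ln\ln R, \tag{9}$$
and $s(x)=\mathcal D-m_R-Kd^2(x)/\sigma^2$. The best matches are the pixels with the largest $s(x)$. The next theorem describes their positions, their distances and the noise they carry.

**Theorem 1.** *Assume (A1) and (A2). There is a random variable $\Theta\in(0,\infty)$, which is a function of $a$, such that*
$$\Big(\xi(0),\ \sum_{x\in\mathbf V}\delta_{(x/R,\;s(x),\;\xi(x))}\Big)\longrightarrow(a_0,\Xi)\quad\text{in law}.$$
*Given $(a,W)$, the process $\Xi$ is Poisson on $Q\times\mathbb R\times\mathbb R$ with intensity*
$$\Lambda(du\,ds\,d\zeta)=\frac{\Theta}{\sqrt{2\pi v}}\;\mu_{\gamma_c}(du)\;e^{-\gamma_cs}ds\;\nu_{\gamma_c}(d\zeta). \tag{10}$$
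*The point measures are tested against bounded continuous functions which vanish for $s$ below some level.*

The proof is in Section 6.4. The variable $\Theta=\Theta_{\gamma_c}$ is given by (23).

### 2.4 The weights

We record the weights, together with the noise values they multiply, in the random probability measure
$$\Pi_n=\sum_{|x|\le R}\widehat w(x)\,\delta_{(x/R,\;\xi(x))}.$$

For $\gamma>\gamma_c$, let $(p_j)$ have the Poisson–Dirichlet law of index $\gamma_c/\gamma$. It consists of the ordered points of a Poisson process on $(0,\infty)$ with intensity $c\,t^{-1-\gamma_c/\gamma}dt$, divided by their sum. This law does not depend on $c$, and $\mathbb E\sum_jp_j^2=1-\gamma_c/\gamma$ (see [19]).

**Theorem 2.** *Assume (A1)–(A3). Then $(\xi(0),\Pi_n)\to(a_0,\Pi)$ in law, for the weak topology, where $\Pi$ is as follows.*

*(i) If $\gamma\le\gamma_c$, then $\Pi=\overline\mu_\gamma\otimes\nu_\gamma$.*

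*(ii) If $\gamma>\gamma_c$, then $\Pi=\sum_jp_j\delta_{(u_j,\zeta_j)}$. Given $(a,W)$, the points $(u_j,\zeta_j)$ are independent with law $\overline\mu_{\gamma_c}\otimes\nu_{\gamma_c}$. The sequence $(p_j)$ is independent of all these variables.*

The proof also gives the effective number of pixels averaged by the filter. This number is a power of $M$ smaller than one, even when the limit of the weights is uniform.

**Corollary 1.** *Assume (A1)–(A3) and put $\varrho=\gamma/\gamma_c$. In probability,*
$$\frac{\ln\big(1/\sum_x\widehat w(x)^2\big)}{\ln M}\longrightarrow\begin{cases}1-2\varrho^2,&\varrho\le1/2,\\ 2(1-\varrho)^2,&1/2\le\varrho\le1,\\ 0,&\varrho\ge1.\end{cases}$$

Both statements are proved in Section 6.5.

## 3 Limit theorem for the filter

The Oracle weights of [13] are proportional to $\exp(-|f(x)-f(x_0)|^2/H^2)$. Under (A1)–(A3) they equal $(1+o(1))/M$. The Oracle therefore has risk $O(h^{2\beta}+1/M)$, which is $O(n^{-2\beta/(2\beta+2)})$ for the window of [13]. With the same parameters the filter itself is not consistent, and we can describe its error exactly.

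**Theorem 3.** *Assume (A1)–(A3) and put $q=q_{\min(\gamma,\gamma_c)}$.*

*(i) If $\gamma\le\gamma_c$, then $\widehat f(x_0)-f(x_0)-q\,\varepsilon(x_0)\to0$ in $L^2$.*

*(ii) If $\gamma>\gamma_c$, then*
$$\frac1\sigma\big(\varepsilon(x_0),\ \widehat f(x_0)-f(x_0)\big)\longrightarrow\Big(a_0,\ qa_0+\sqrt{1-q}\,\sum_jp_jG_j\Big)\quad\text{in law},$$
*where $a_0,G_1,G_2,\dots$ are independent standard normal variables, independent of $(p_j)$.*

*(iii) For every $\gamma>0$,*
$$\lim_{n\to\infty}\mathbb E\big(\widehat f(x_0)-f(x_0)\big)^2=\sigma^2\Big[q^2+(1-q)\Big(1-\frac{\gamma_c}\gamma\Big)^+\Big]. \tag{11}$$

The proof is in Section 6.6. The convergence theorem of [13] concerns a different estimator, so there is no contradiction. Theorem 3 shows that its conclusion does not extend to the unsplit filter with kernel $\kappa_0$ when $KH^2$ is constant, however large the constant.

## 4 Numerical values

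The following table evaluates (8) and (11) for the patch sizes recommended in [13] and $H=0.4\sigma+2$.

| $\sigma$ | patch | $H$ | $\gamma$ | $q_\gamma$ | limit risk$/\sigma^2$ |
|---|---|---|---|---|---|
| 10 | $17\times17$ | 6 | 0.347 | 0.140 | 0.019 |
| 20 | $21\times21$ | 10 | 0.400 | 0.158 | 0.025 |
| 30 | $21\times21$ | 14 | 0.459 | 0.177 | 0.031 |

These values of $\gamma$ lie below the transition, since $\gamma_c>2/\sqrt5$ for $\theta<2$. For comparison, the plain average over a $13\times13$ window has variance $0.006\,\sigma^2$.

When patch and window have comparable sizes ($\theta=1$), we have $\gamma_c=2/\sqrt3$ and $q_{\gamma_c}\approx0.351$. The limit risk is about $0.123\,\sigma^2$ at the transition and approaches $0.772\,\sigma^2$ as $\gamma\to\infty$. All these numbers are values of the asymptotic formulas. We have run no simulations and claim no accuracy at finite sizes.

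## 5 Conclusion

For Hölder images and bandwidths $H^2=\sigma^2/(\gamma K)$, the weights built from $\kappa_0$ are governed by the noise. Up to $\gamma_c$, their limit is a multiplicative chaos when the patches are at least of the order of the search window, and the filter multiplies the noise by $q_\gamma$. Beyond $\gamma_c$, the best matches carry the weight, and the risk gains a Poisson–Dirichlet term. Rates of convergence, and pixels near an edge, are not treated here.

## 6 Proofs of the main results

Throughout,
$$\ell=\ln R,\qquad r=\exp(\ell^{1/3}),\qquad \mathbf V'=\{x\in\mathbf V:|x|\ge R/r\},\qquad\langle z\rangle=1+|z| .$$
Thus $r=R^{o(1)}$, while $r$ exceeds every power of $\ell$. The positive constants $c,C$ do not depend on $n$ or on the pixels, and $n$ is large.

### 6.1 Preliminaries

**The kernel.** For $x\in\mathbf V$ put
$$\varphi_x(z)=\kappa(z-x)-\kappa(z)\mathbf 1_{|z|>2R}.$$
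Let $\varphi^0_x=\varphi_x$, and $\varphi_x^\delta(z)=\varphi_x(z)\mathbf 1_{|z-x|>\delta R}$ for $0<\delta\le1$. Let $\Gamma_{\delta,\delta'}(u,u')=2\int\Phi_u^\delta\Phi_{u'}^{\delta'}$. The function $\Gamma(u)=\Gamma_{1,1}(u,u)$ is continuous on $Q$.

**Lemma 1.** *The following hold for $x,x'\in\mathbf V$.*

*(a) $\kappa(y)\le C\langle y\rangle^{-1}$ and $|\varphi_x(z)|\le C\langle z-x\rangle^{-1}$. For $|z|>2R$, also $|\varphi_x(z)|\le CR|z|^{-2}$.*

*(b) There are real constants $c_1,c_2$ such that, uniformly in $x$,*
$$2\sum\kappa^2=\theta\ell+c_1+o(1),\qquad 2\sum\varphi_x^2=\theta_1\ell+c_2+\Gamma(x/R)+o(1).$$

*(c) We have*
$$2\sum_y\kappa(y)\kappa(x+y)\le\ln^+\frac K{\langle x\rangle}+C,\qquad 2\sum|\varphi_x\varphi_{x'}|\le\theta_1\ln\frac R{\langle x-x'\rangle}+C.$$

*(d) Let $x/R\to u$. If $\delta>0$, then $R\varphi_x^\delta(\lfloor R\,\cdot\rfloor)\to\Phi_u^\delta$ in $L^2(\mathbb R^2)$. If $x'/R\to u'\ne u$ and $\delta,\delta'\ge0$, then $2\sum\varphi_x^\delta\varphi_{x'}^{\delta'}\to\Gamma_{\delta,\delta'}(u,u')$.*

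*Proof.* Since $0<\frac1{4k(k+1)}-\frac1{(2k+1)^2}\le Ck^{-4}$, for $1\le|y|\le K$ we have
$$\kappa(y)=\frac14\Big(\frac1{|y|}-\frac1{K+1}\Big)-e_K(y),\qquad0\le e_K(y)\le C|y|^{-3}, \tag{12}$$
and $e_K(y)$ converges as $K\to\infty$. For $|z|>2R$, $|\varphi_x(z)|$ is a sum of at most $R$ terms $(2k+1)^{-2}$ with $k\ge|z|/2$. This gives (a).

The first part of (d) follows from (12), (a) and dominated convergence. For the second part, note also that the points within distance $\epsilon R$ of $x$ or $x'$ contribute $O(\epsilon)$.

There are $8j$ points with $|y|=j$. Hence (12) shows that $2\sum_{|y|\le J}\kappa^2-\ln J$ converges, both for $J=K$ and for $J=\min(K,R)$. Since $\sum\varphi_x^2=\sum_{|y|\le R}\kappa^2+\sum(\varphi_x^1)^2$, (b) follows from (d).

For (c), put $j=\langle x-x'\rangle$. By (a), the points with $|z|>2R$ or $|z-x|\le2j$ contribute $O(1)$ to the second sum. For the other points use $2st\le s^2+t^2$. They contribute at most
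$$2\sum_{j<|y|\le3R}\kappa(y)^2\le\ln^+\frac{\min(K,3R)}j\le\theta_1\ln\frac Rj+C.$$
The first sum is bounded in the same way. ∎

**The measure $\mu_\gamma$.** Let $\gamma\le\gamma_c$, let $\psi\in C(Q)$ be real, and put $\psi_1=\psi e^{\gamma^2\Gamma/2}$. Since $\mathbb EX_\delta(u)^2=2\int_{\delta<|z|\le1}\Phi^2+\Gamma(u)$,
$$\mu_\gamma^\delta(\psi)=\int_Q\psi_1\,e^{\gamma X_\delta-\gamma^2\mathbb EX_\delta^2/2},\qquad\mathbb E\,\mu_\gamma^\delta(\psi)\mu_\gamma^{\delta'}(\psi)=\iint\psi_1(u)\psi_1(u')e^{\gamma^2\Gamma_{\delta,\delta'}(u,u')}du\,du'.$$
By Lemma 1(c),(d), the last integrand is at most $C|u-u'|^{-4/3}$ in absolute value. It converges off the diagonal as $\delta,\delta'\to0$. So $\mu^\delta_\gamma(\psi)$ converges in $L^2$, which defines $\mu_\gamma$.

Expand $W$ in an orthonormal basis of bounded, compactly supported functions. The coefficient of each coordinate of $W$ in $X_\delta(u)$ converges uniformly in $u$ as $\delta\to0$. Changing finitely many coordinates therefore multiplies $\mu_\gamma$ by a positive continuous function. Thus $\{\mu_\gamma(Q)>0\}$ is a tail event. It has probability one because $\mathbb E\mu_\gamma(Q)>0$.

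**Reduction to pure noise.** Put
$$A(x)=\sum_z\varphi_x(z)\big(1-\xi(z)^2\big),\qquad B(x)=2\sum_y\kappa(y)\xi(y)\xi(x+y),\qquad S=A+B. \tag{13}$$
Expanding the square in (4) gives
$$Kd^2(x)/\sigma^2=\mathcal D-S(x)+\Delta(x),$$
where $\Delta(x)$ collects the terms containing $f$. By (A1), $\Delta(x)$ is Gaussian with mean $O(Kh^{2\beta})=o(1)$ and variance $O(h^{2\beta}\ell)=o(\ell/K)$. Hence, for every $\epsilon>0$ and large $n$,
$$\mathbb P\big(\max_{\mathbf V}|\Delta|>\epsilon\big)\le1/R. \tag{14}$$
Let $w(x)=e^{\gamma S(x)}/\sum_{x'\in\mathbf V}e^{\gamma S(x')}$. For $x\in\mathbf V$,
$$\Big|\ln\frac{\widehat w(x)}{(1-\widehat w(0))\,w(x)}\Big|\le2\gamma\max_{\mathbf V}|\Delta|. \tag{15}$$
It is therefore enough to prove Theorem 1 with $S(x)-m_R$ in place of $s(x)$, and Theorem 2 and Corollary 1 with $w$ in place of $\widehat w$.

**A coupling.** For each $n$ let $\xi'=\xi'_n$ be a field of independent standard normal variables. By the central limit theorem, the sums $(\sqrt2R)^{-1}\sum_{z/R\in D}(1-\xi'(z)^2)$, indexed by the dyadic squares $D$, converge jointly in law to $W(\mathbf 1_D)$. By Skorokhod's theorem we may assume that they converge almost surely, drawing each $\xi'_n$ from its conditional law given these sums. Lemma 1(d) and approximation in $L^2(\mathbb R^2)$ then give, for $\delta>0$ and $x/R\to u$,
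$$A_\delta(x):=\sum_z\varphi_x^\delta(z)\big(1-\xi'(z)^2\big)\longrightarrow X_\delta(u)\quad\text{in probability}. \tag{16}$$
Take $a$ independent of $W$ and of all the $\xi'_n$. Set $\xi(z)=a_z$ for $|z|\le r$ and $\xi(z)=\xi'(z)$ otherwise. This field has the correct law, and we work with it from now on.

**A good event.** Put $b_x(y)=2\kappa(y)|\xi(y)\xi(x+y)|$.

**Lemma 2.** *On an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$, the following bounds hold uniformly.*

*(i) $\xi(z)^2+\xi'(z)^2\le C\ell$ for $|z|\le R+K$.*

*(ii) For $x\in\mathbf V$: $\sum_{|y|>r}b_x(y)^2=4\sum_{|y|>r}\kappa(y)^2+o(1)=(2\theta+o(1))\ell$.*

*(iii) For $x\in\mathbf V'$: $\sum_yb_x(y)b_{-x}(x+y)\le(2\theta-2\theta_1+o(1))\ell$.*

*(iv) For $0<|x|\le r^3$: $A(x)\le\ell^{0.9}$ and $\sum_yb_x(y)^2\le2\theta\ell+\ell^{0.9}$.*

*(v) For $x\in\mathbf V$: $A(x)\le2\sqrt{\theta_1}\,\ell+\sqrt\ell$.*

*Proof.* Part (i) is a union bound. For (ii)–(iv) we use [12, Theorem 6.7]: a polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|P|>t\|P\|_2)\le\exp(-c_kt^{2/k})$ for $t\ge2$. We also use
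$$\operatorname{Var}\sum_yt_y\,\xi(y)^2\xi(x+y)^2\le C\sum_yt_y^2,$$
which holds because each term is independent of all but two of the others.

The sum in (ii) has standard deviation $O(1/r)$. It deviates from its mean by more than $r^{-1/2}$ with probability at most $\exp(-cr^{1/4})$.

The sum in (iii) has mean $4\sum\kappa(y)\kappa(x+y)\le2(\theta-\theta_1)\ell+2\ln r+C$, by Lemma 1(c). Its variance is $O(\ell r^2/R^2)$, since one of $|y|,|x+y|$ is at least $|x|/2$. It exceeds its mean by $1$ with probability at most $\exp(-R^{1/3})$.

In (iv) the standard deviations are $O(\sqrt\ell)$ and $O(1)$, so each bound fails with probability at most $\exp(-c\ell^{0.4})=o(r^{-6})$. Union bounds now prove (ii)–(iv).

Finally, $\varphi_x\ge-C/R$. For fixed $\lambda>0$, Lemma 1(a),(b) therefore give
$$\mathbb Ee^{\lambda A(x)}=\prod_z\frac{e^{\lambda\varphi_x(z)}}{\sqrt{1+2\lambda\varphi_x(z)}}=\exp\Big(\lambda^2\sum\varphi_x^2+O(1)\Big)\le CR^{\theta_1\lambda^2/2}. \tag{17}$$
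Markov's inequality with $\lambda=2/\sqrt{\theta_1}$ and a union bound give (v). ∎

### 6.2 The conditional first moment

Let $\mathcal G$ be generated by $\xi(0)$ and all the $|\xi(z)|$. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal G$. The variables $A(x)$ and $b_x(y)$ are $\mathcal G$-measurable, and
$$B(x)=\sum_yb_x(y)\tau_x(y),\qquad\tau_x(y)=\operatorname{sign}\big(\xi(y)\xi(x+y)\big).$$
For fixed $x\neq0$, the edges $\{y,y+x\}$ form a forest. Hence, under $\mathbb P'$, the $\tau_x(y)$ are independent symmetric signs. Put
$$Z_x=\mathbb E'e^{\gamma S(x)}=e^{\gamma A(x)}\prod_y\cosh\big(\gamma b_x(y)\big),\qquad T=R^{-2-v\gamma^2/2}\sum_{x\in\mathbf V}Z_x,\qquad\widetilde S(x)=\frac{S(x)-v\gamma\ell}{\sqrt\ell}.$$

On $\mathcal E$, for bounded $g$, $x\in\mathbf V$ and $|t|\le\ell$,
$$\big|\mathbb E'[g(\xi(x))e^{(\gamma+it)S(x)}]\big|\le\|g\|_\infty Z_x\,e^{-ct^2\ell}. \tag{18}$$
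Indeed, given $\mathcal G$, the variable $\xi(x)$ is a function of $\tau_x(0)$. For $|y|>r$ we have $(1+|t|)b_x(y)\le C\ell^2/r\to0$. Apply the identity $|\cosh((\gamma+it)b)|^2=\cosh^2(\gamma b)-\sin^2(tb)$ to these factors and use Lemma 2(ii).

**Lemma 3.** *Let $0<\gamma\le\gamma_c$. There is a function $\Theta_\gamma\in(0,\infty)$ of $a$ such that, for $\psi\in C(Q)$, bounded measurable $g$ and $t\in\mathbb R$,*
$$\mathcal Z(t):=R^{-2-v\gamma^2/2}\sum_{x\in\mathbf V'}\psi\Big(\frac xR\Big)\mathbb E'\big[g(\xi(x))e^{\gamma S(x)+it\widetilde S(x)}\big]\longrightarrow e^{-vt^2/2}\,\Theta_\gamma\,\mu_\gamma(\psi)\,\nu_\gamma(g) \tag{19}$$
*in probability. Moreover,*
$$R^{-2-v\gamma^2/2}\sum_{x\in\mathbf V\setminus\mathbf V'}Z_x\longrightarrow0\quad\text{in probability}. \tag{20}$$
*In particular $T\to\Theta_\gamma\mu_\gamma(Q)$, so $T$ is tight.*

*Proof.* By linearity we may take $\psi$ real and $1\le g\le2$. Put $\lambda=\gamma+it/\sqrt\ell$, so that
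$$\mathcal Z(t)=e^{-vt^2/2}R^{-2-v\lambda^2/2}\sum_{x\in\mathbf V'}\psi(x/R)\,\mathbb E'[g(\xi(x))e^{\lambda S(x)}].$$
Write $\mathbb E_a$ for expectation given $a$. In this proof the constants may depend on $a$. Almost surely, $a_y^2\le C\langle y\rangle^{1/2}$ for all $y$.

*Step 1: a product of independent factors.* If $|x|\le r^3$, Lemma 2(iv) and $\cosh s\le e^{s^2/2}$ give $Z_x\le R^{\theta\gamma^2+o(1)}$ on $\mathcal E$. Since $\theta<v/2$, these pixels contribute $o(1)$ to (20).

Let $|x|>r^3$. On $\mathcal E$, replacing $\xi$ by $\xi'$ changes $A(x)$ by $O(\ell/r)$. Lemma 2(i),(ii) also give
$$\prod_{|y|>r}\cosh(\lambda b_x(y))=(1+o(1))\exp\Big(2\lambda^2\sum_{|y|>r}\kappa^2\Big).$$
Hence, on $\mathcal E$ and uniformly in $x$,
$$\mathbb E'[g(\xi(x))e^{\lambda S(x)}]=(1+o(1))\exp\Big(2\lambda^2\sum_{|y|>r}\kappa^2\Big)\prod_zP_{x,z}(\xi'(z)). \tag{21}$$
Here, for $z=x+y$ with $y\neq0$,
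$$P_{x,z}(s)=e^{\lambda\varphi_x(z)(1-s^2)}\cosh\big(2\lambda\kappa(y)a_y\mathbf 1_{|y|\le r}\,s\big),$$
and $P_{x,x}$ is the even part of $s\mapsto g(s)e^{\lambda\kappa(0)(1-s^2+2a_0s)}$. Note that $\varphi_x(x+y)=\kappa(y)$ for $|y|\le r$. Given $a$, the factors in (21) are independent.

*Step 2: their means.* For a standard normal variable $G$,
$$\mathbb Ee^{\lambda k(1-G^2+2bG)}=\exp\big(3\lambda^2k^2+\Psi_\lambda(k,b)\big),$$
where
$$\Psi_\lambda(k,b)=\lambda k-\frac12\ln(1+2\lambda k)+\frac{2\lambda^2k^2b^2}{1+2\lambda k}-3\lambda^2k^2=2\lambda^2k^2(b^2-1)+O\big(|k|^3(1+b^2)\big). \tag{22}$$
Let $\overline\kappa=\lim_{K\to\infty}\kappa$, so that $0\le\overline\kappa-\kappa\le C/K$. The series $\sum\overline\kappa(y)^2(a_y^2-1)$ converges almost surely along squares, because its terms are independent and centered with summable variances. The remainder in (22), at $(k,b)=(\kappa(y),a_y)$, is $O(\langle y\rangle^{-5/2})$, which is summable. We can therefore define
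$$\Theta_\gamma=\exp\Big(\gamma^2\Big(c_1+\frac{c_2}2\Big)+\lim_{j\to\infty}\sum_{|y|\le j}\Psi_\gamma(\overline\kappa(y),a_y)\Big), \tag{23}$$
and $\sum_{|y|\le r}\Psi_\lambda(\kappa(y),a_y)$ tends to the limit appearing in (23).

Since $\overline\kappa(0)=\pi^2/8-1$, the standard normal law tilted by $e^{\gamma\overline\kappa(0)(2a_0s-s^2)}$ is $\nu_\gamma$. So the presence of $g$ multiplies $\mathbb E_aP_{x,x}$ by $\nu_\gamma(g)+o(1)$. For $|z-x|>r$ we have $\ln\mathbb E_aP_{x,z}=\lambda^2\varphi_x(z)^2+O(|\varphi_x(z)|^3)$.

The quadratic terms, including the one displayed in (21), add up to $2\lambda^2\sum\kappa^2+\lambda^2\sum\varphi_x^2$. By Lemma 1(b), (21) becomes
$$\mathbb E'[g(\xi(x))e^{\lambda S(x)}]=(1+o(1))R^{v\lambda^2/2}\,\Theta_\gamma\,\nu_\gamma(g)\,e^{\gamma^2\Gamma(x/R)/2}\,U_x,\qquad U_x=\prod_z\frac{P_{x,z}(\xi'(z))}{\mathbb E_aP_{x,z}}. \tag{24}$$

We have $\mathbb E_a|U_x|\le C$. Indeed, $|P_{x,z}|$ is at most its value for $t=0$. Also, since $\operatorname{Re}\lambda^2=\gamma^2-t^2/\ell$, the computation above shows that $|\prod_z\mathbb E_aP_{x,z}|$ is within a constant factor of its value for $t=0$.

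This bound proves (20), because $\mathbf V\setminus\mathbf V'$ has $o(R^2)$ points. It also allows us to drop the factors $1+o(1)$ when summing (24). It remains to prove that
$$R^{-2}\sum_{x\in\mathbf V'}\psi_1(x/R)\,U_x\longrightarrow\mu_\gamma(\psi)\quad\text{in probability}. \tag{25}$$

*Step 3: second moments.* By Taylor's formula, each factor of $U_x$ has the form
$$1+\lambda\varphi_x(z)\big(1-\xi'(z)^2\big)+\mathcal R_{x,z},$$
where $\mathbb E_a\mathcal R_{x,z}=0$ and
$$(\mathbb E_a|\mathcal R_{x,z}|^2)^{1/2}\le C\varphi_x(z)^2(1+a_{z-x}^2)\le C\langle z-x\rangle^{-3/2}.$$
The factor of $\mathbb E_aU_x\overline{U_{x'}}$ at $z$ is therefore
$$1+2|\lambda|^2\varphi_x(z)\varphi_{x'}(z)+O\big(\langle z-x\rangle^{-1}\langle z-x'\rangle^{-3/2}+\langle z-x\rangle^{-3/2}\langle z-x'\rangle^{-1}\big).$$
The error terms sum to $O(\langle x-x'\rangle^{-1/2})$, and they dominate $(\varphi_x\varphi_{x'})^2$. Since $|\lambda|^2\theta_1\le3/2$ for large $n$, Lemma 1(c) gives
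$$|\mathbb E_aU_x\overline{U_{x'}}|\le C\big(R/\langle x-x'\rangle\big)^{3/2}.$$
If $x/R\to u$ and $x'/R\to u'\ne u$, Lemma 1(d) gives $\mathbb E_aU_x\overline{U_{x'}}\to e^{\gamma^2\Gamma_{0,0}(u,u')}$.

Let $U_x^\delta=e^{\gamma A_\delta(x)}/\mathbb Ee^{\gamma A_\delta(x)}$. The same computation applies to $\mathbb E_aU_xU^\delta_{x'}$ and $\mathbb E_aU^\delta_xU^\delta_{x'}$, with $\Gamma_{0,\delta}$ and $\Gamma_{\delta,\delta}$ in the limits. As $|u-u'|^{-3/2}$ is integrable on $Q^2$,
$$\lim_n\mathbb E_a\Big|R^{-2}\sum_{\mathbf V'}\psi_1\Big(\frac xR\Big)(U_x-U_x^\delta)\Big|^2=\iint\psi_1(u)\psi_1(u')\big(e^{\gamma^2\Gamma_{0,0}}-2e^{\gamma^2\Gamma_{0,\delta}}+e^{\gamma^2\Gamma_{\delta,\delta}}\big)du\,du'.$$
The right side tends to $0$ with $\delta$, by dominated convergence.

For fixed $\delta$, the variables $U_x^\delta$ are bounded in $L^2$. By (16), they converge in $L^1$ to $e^{\gamma X_\delta(u)-\gamma^2\mathbb EX_\delta(u)^2/2}$ when $x/R\to u$. Integrating over $u$ gives $R^{-2}\sum\psi_1(x/R)U_x^\delta\to\mu_\gamma^\delta(\psi)$ in $L^1$. Letting $\delta\to0$ proves (25). ∎

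### 6.3 Conditional factorization

Fix $k$. We call $x_1,\dots,x_k\in\mathbf V'$ *separated* if $|x_i-x_j|>2r$ and $|x_i+x_j|>2r$ for all $i\ne j$.

**Lemma 4.** *Let $x_1,\dots,x_k\in\mathbf V'$ be distinct. Let $t_{i,y}$ be $\mathcal G$-measurable complex numbers with $|t_{i,y}|\le C\ell^3\kappa(y)$. Suppose that the points are separated, or that $t_{i,y}=0$ whenever $|y|\le r$. Then*
$$\Big|\mathbb E'\prod_{i,y}\big(1+t_{i,y}\tau_{x_i}(y)\big)-1\Big|\le\exp\Big(r^{-1/4}+\sum_{i<j:\ x_j=-x_i}\ \sum_y|t_{i,y}\,t_{j,y+x_i}|\Big)-1 .$$

*Proof.* Consider the multigraph on $\mathbb Z^2$ in which the edge $(i,y)$ joins $y$ to $y+x_i$, and expand the product. A set of edges contributes the product of its $t_{i,y}$ if all its degrees are even. Otherwise it has an odd vertex other than $0$, and it contributes zero.

A set with even degrees is an edge-disjoint union of simple cycles. The left side is thus at most $e^\Sigma-1$, where $\Sigma$ is the sum of $\prod|t_{i,y}|$ over all simple cycles. The cycles of length two give the double sum in the statement.

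Call $(i,y)$ *heavy* if $|y|\le r$, and *light* otherwise. For separated points, the heavy edges form vertex-disjoint stars with centers $y$ and leaves $y+x_i$. So any three consecutive edges of a simple cycle include a light one. Under either hypothesis, a contributing cycle of length $p\ge3$ has at least $p/3$ light edges.

Such a cycle is determined by a starting vertex and $p$ steps from $\{\pm x_1,\dots,\pm x_k\}$. Fix the steps and the positions of the light edges, which can be done in at most $(4k)^p$ ways. Sum over the starting vertex by Hölder's inequality, using
$$\|\kappa\|_p\le\|\kappa\|_3\le C,\qquad\|\kappa\mathbf 1_{|\cdot|>r}\|_p\le\|\kappa\mathbf 1_{|\cdot|>r}\|_3\le Cr^{-1/3}.$$
The cycles of length at least three thus contribute at most $\sum_{p\ge3}(C\ell^3r^{-1/9})^p\le r^{-1/4}$. ∎

**Lemma 5.** *Let $x_1,\dots,x_k$ be separated, and let*
$$J_j=\int g_j(t,\xi(x_j))\,e^{(\gamma+it)S(x_j)}dt,\qquad\text{where}\quad\int(1+|t|)^k\sup_\zeta|g_j(t,\zeta)|\,dt\le C .$$
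*Then, on $\mathcal E$,*
$$\Big|\mathbb E'\prod_jJ_j-\prod_j\mathbb E'J_j\Big|\le C\ell^{-k}\prod_jZ_{x_j}.$$

*Proof.* Write both products as integrals over $(t_1,\dots,t_k)$. The region where some $|t_j|>\ell$ contributes at most $C\ell^{-k}\prod Z_{x_j}$.

Let $|t|\le\ell$ and $\lambda=\gamma+it$. Given $\mathcal G$, a bounded function of $\xi(x)$ is a combination of the two indicators $\mathbf 1\{\tau_x(0)=\pm1\}$, with coefficients bounded by its supremum. Moreover,
$$\mathbf 1\{\tau_x(0)=\pm1\}\,e^{\lambda S(x)}=c_\pm\,\big(1\pm\tau_x(0)\big)\prod_{y\ne0}\big(1+\tanh(\lambda b_x(y))\,\tau_x(y)\big),$$
where $c_\pm$ is the conditional mean of the left side. In particular $|c_\pm|\le Z_x$.

For $b\ge0$ we have $|\tanh(\lambda b)|\le C(1+|t|)^2b$. When $|t|b\le1$, this follows from
$$|\tanh(\lambda b)|^2=\frac{\sinh^2(\gamma b)+\sin^2(tb)}{\sinh^2(\gamma b)+\cos^2(tb)}.$$
When $|t|b>1$, it follows from $|\tanh(\lambda b)|\le\coth(\gamma b)\le1+|t|/\gamma$.

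On $\mathcal E$ we have $b_x(y)\le C\ell\kappa(y)$, and $\kappa(0)\ge1/9$. So Lemma 4 applies, with no cycles of length two. The region where all $|t_j|\le\ell$ therefore contributes at most $Cr^{-1/4}\prod Z_{x_j}$ to the difference. ∎

### 6.4 Proof of Theorem 1

In this section $\gamma=\gamma_c$ and $\Theta=\Theta_{\gamma_c}$. Thus $v\gamma^2=4$, $m_R=v\gamma\ell-\frac{\ln\ell}{2\gamma}$ and $e^{-\gamma m_R}=R^{-4}\sqrt\ell$.

*Step 1: the conditional intensity.* Any $F\in C_c^\infty(\mathbb R)$ can be written as $F(s)=\int\widetilde F(t)e^{(\gamma+it)s}dt$. Here $\widetilde F$ is rapidly decreasing and $\widetilde F(0)=\frac1{2\pi}\int F(s)e^{-\gamma s}ds$.

Apply this to the translates of a fixed $F\ge\mathbf 1_{[0,1]}$. Use (18) for $|t|\le\ell$ and the decay of $\widetilde F$ for $|t|>\ell$. On $\mathcal E$ we obtain
$$\mathbb P'\big(S(x)-m_R\in[j,j+1]\big)\le Ce^{-\gamma_cj}R^{-4}Z_x,\qquad x\in\mathbf V,\ j\in\mathbb Z. \tag{26}$$
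By (20), the pixels outside $\mathbf V'$ can be discarded.

For general $F$, the substitution $t\mapsto t/\sqrt\ell$ gives
$$\sum_{x\in\mathbf V'}\psi\Big(\frac xR\Big)\mathbb E'\big[F(S(x)-m_R)\,g(\xi(x))\big]=\int\widetilde F\Big(\frac t{\sqrt\ell}\Big)\exp\Big(\frac{it\ln\ell}{2\gamma\sqrt\ell}\Big)\mathcal Z(t)\,dt. \tag{27}$$
The range $|t|>\ell^{3/2}$ contributes $o(1)\,T$. On the remaining range, (18) gives $|\mathcal Z(t)|\le CTe^{-ct^2}$. Apply Lemma 3 and dominated convergence on the events $\mathcal E\cap\{T\le T_0\}$, and let $T_0\to\infty$. It follows that (27) converges in probability to
$$\widetilde F(0)\sqrt{2\pi/v}\;\Theta\,\mu_\gamma(\psi)\,\nu_\gamma(g)=\Lambda(\psi\otimes F\otimes g).$$

Now let $F\in C_c^\infty(\mathbb R^4)$ with $0\le F\le1$, and put $F_x=F(x/R,S(x)-m_R,\xi(x))$. Uniform approximation by sums of products, supported in a fixed compact set, gives
$$\sum_{x\in\mathbf V'}\mathbb E'F_x\longrightarrow\Lambda(F)\quad\text{in probability}. \tag{28}$$

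*Step 2: tuples which are not separated.* Fix $k$. For $x\in\mathbf V'$ put
$$B^\circ(x)=2\sum_{|y|\le r}\kappa(y)a_y\xi'(x+y),\qquad\mathcal B=\Big\{\max_{\mathbf V'}|B^\circ|>\ell^{3/4}\Big\}.$$
Given $a$, the variable $B^\circ(x)$ is centered Gaussian with variance $4\sum_{|y|\le r}\kappa(y)^2a_y^2$. This variance is $\mathcal G$-measurable and has mean $O(\ell^{1/3})$. So it is at most $\ell^{2/5}$ on an event $\mathcal E_0\in\mathcal G$ with $\mathbb P(\mathcal E_0)\to1$. Then $\mathbb P(\mathcal B\cap\mathcal E_0)\le CR^2\exp(-\ell^{11/10}/2)$. By Markov's inequality, $\mathbb P'(\mathcal B)\le R^{-2k-1}$ with probability tending to one.

Put $\rho(x)=R^{-4+\theta\gamma^2}e^{\gamma A(x)}$. By (17), $\mathbb E\sum_{\mathbf V}\rho\le C$. By Lemma 2(v) and $\gamma^2\theta_1\le4/3$, on $\mathcal E$,
$$\max_{\mathbf V}\rho\le R^{-(2-\gamma\sqrt{\theta_1})^2/2+o(1)}\le R^{-1/3}.$$

Let $x_1,\dots,x_k\in\mathbf V'$ be distinct, and suppose they contain exactly $p$ pairs of the form $\{x,-x\}$. Put $e_i=1/2$ if $x_i$ belongs to such a pair, and $e_i=1$ otherwise. Outside $\mathcal B$, the condition $F_x\ne0$ forces $S(x)-B^\circ(x)\ge(v\gamma-o(1))\ell$. Therefore
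$$\prod_iF_{x_i}\le\mathbf 1_{\mathcal B}+R^{o(1)}\prod_i\Big(R^{-4}e^{\gamma(S(x_i)-B^\circ(x_i))}\Big)^{e_i}.$$

Only light edges occur in the last product. Apply Lemma 4 with $t_{i,y}=\tanh(e_i\gamma b_{x_i}(y))\mathbf 1_{|y|>r}$. By Lemma 2(ii), the hyperbolic cosines attached to $x_i$ contribute at most $R^{e_i^2\gamma^2\theta+o(1)}$. By Lemma 2(iii), each pair contributes a further factor of at most $R^{\gamma^2(\theta-\theta_1)/2+o(1)}$. Hence, on $\mathcal E$,
$$\mathbb E'\prod_iF_{x_i}\le\mathbb P'(\mathcal B)+R^{-p\gamma^2\theta_1/2+o(1)}\prod_i\rho(x_i)^{e_i}. \tag{29}$$

We sum (29) over the tuples which are not separated.

* The terms $\mathbb P'(\mathcal B)$ contribute $O(1/R)$, with probability tending to one.
* Since $\sum_x\sqrt{\rho(x)\rho(-x)}\le\sum\rho$, the tuples with a given $p\ge1$ contribute at most $R^{-\gamma^2\theta_1/2+o(1)}(\sum\rho)^{k-p}$.
* The tuples with $p=0$ contribute at most $R^{o(1)}r^2(\max\rho)(\sum\rho)^{k-1}$.

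All three contributions tend to zero in probability.

The case $k=1$ of (29) also shows that $r^2\max_{\mathbf V'}\mathbb E'F_x\to0$ in probability. So the sum of $\prod_i\mathbb E'F_{x_i}$ over the tuples which are not separated, with repetitions allowed, tends to zero too.

*Step 3: the Poisson limit.* For separated tuples, apply Lemma 5 to $e^{\gamma m_R}F_{x_j}$, taking the Fourier transform in the variable $s$. The errors add up to at most $C\ell^{-k}(\sqrt\ell\,T)^k\to0$. With (28) and Step 2, this gives, for every $k$,
$$\mathbb E'\sum_{\substack{x_1,\dots,x_k\in\mathbf V'\\ \text{distinct}}}\ \prod_iF_{x_i}\longrightarrow\Lambda(F)^k\quad\text{in probability}.$$
The Bonferroni inequalities now yield $\mathbb E'\prod_{\mathbf V'}(1-F_x)\to e^{-\Lambda(F)}$ in probability.

Multiply by a bounded function of $\xi(0)=a_0$, which is $\mathcal G$-measurable, and take expectations. With $F=1-e^{-G}$ and $0\le G\in C_c^\infty$, we obtain the convergence of the Laplace functionals jointly with $\xi(0)$. This proves the theorem for compactly supported test functions.

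Finally, (26) shows that no points escape to $s=+\infty$. The limit of (27) with $g=\mathbf 1_{|\zeta|>J}$, for large $J$, shows that no points with bounded $s$ escape to $|\zeta|=\infty$. This gives the stated class of test functions. ∎

### 6.5 Proof of Theorem 2 and Corollary 1

*The case $\gamma\le\gamma_c$.* We show that, for real $\psi\in C(Q)$ and real bounded continuous $g$,
$$R^{-2-v\gamma^2/2}\sum_{x\in\mathbf V}\psi(x/R)\,g(\xi(x))\,e^{\gamma S(x)}\longrightarrow\iota\,\Theta_\gamma\,\mu_\gamma(\psi)\,\nu_\gamma(g) \tag{30}$$
in probability, where $\iota=1$ if $\gamma<\gamma_c$ and $\iota=1/2$ if $\gamma=\gamma_c$. The same factor $1/2$ appears in the random energy model [6]. Dividing (30) by its case $\psi=g=1$ gives Theorem 2(i).

By (20), we may sum over $\mathbf V'$. For $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, put
$$J_x=R^{-2-v\gamma^2/2}\,\psi(x/R)\,g(\xi(x))\,e^{\gamma S(x)}\chi(\widetilde S(x)),\qquad I_\chi=\mathbb E\chi(\sqrt v\,G),$$
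with $G$ standard normal. Fourier inversion, Lemma 3 and the bound $|\mathcal Z(t)|\le CT$ give
$$\sum_{\mathbf V'}\mathbb E'J_x\longrightarrow I_\chi\,\Theta_\gamma\,\mu_\gamma(\psi)\,\nu_\gamma(g). \tag{31}$$

Let $s_0=\max\operatorname{supp}\chi$. Then $|J_x|\le CR^{v\gamma^2/2-2}e^{\gamma s_0\sqrt\ell}$ and $\sum\mathbb E'|J_x|\le CT$. Each pixel fails to be separated from at most $Cr^2$ others, and Lemma 5 applies to separated pairs. So, on $\mathcal E$,
$$\operatorname{Var}\Big(\sum_{\mathbf V'}J_x\,\Big|\,\mathcal G\Big)\le C\ell^{-2}T^2+CT\,r^2R^{v\gamma^2/2-2}e^{\gamma s_0\sqrt\ell}.$$
This tends to zero if $\gamma<\gamma_c$, or if $\gamma=\gamma_c$ and $s_0<0$. In these cases $\sum J_x$ itself has the limit (31).

If $\gamma<\gamma_c$, the part of (30) removed by the cutoff is bounded by
$$CR^{-2-v\gamma^2/2}\sum_{\mathbf V'}e^{\gamma S(x)}\big(1-\chi(\widetilde S(x))\big).$$
By Lemma 3 and (31), its conditional mean tends to $C(1-I_\chi)\Theta_\gamma\mu_\gamma(Q)$. Letting $\chi\uparrow1$ proves (30).

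If $\gamma=\gamma_c$, then $m_R-v\gamma\ell\to-\infty$. By (26), with probability tending to one, $\widetilde S(x)<0$ for all $x$. Take $\chi$ supported in $(-\infty,0)$. On that event, $1-\chi(s)$ can be replaced by $1-\chi(s)-\chi(-s)$ in the last display. The conditional mean of the new bound tends to $C(1-2I_\chi)\Theta_\gamma\mu_\gamma(Q)$. Letting $\chi\uparrow\mathbf 1_{(-\infty,0)}$ proves (30).

*The case $\gamma>\gamma_c$.* By (26), with $T$ taken at $\gamma_c$, on $\mathcal E$,
$$\mathbb E'\sum_{x\in\mathbf V}e^{\gamma(S(x)-m_R)}\mathbf 1\{S(x)-m_R\le-J\}\le CTe^{-(\gamma-\gamma_c)J}.$$
A bound of the same form holds for $\Xi=\sum_j\delta_{(u_j,s_j,\zeta_j)}$, given $(a,W)$. Theorem 1 therefore gives, jointly with $\xi(0)$,
$$\sum_{x\in\mathbf V}e^{\gamma(S(x)-m_R)}\delta_{(x/R,\,\xi(x))}\longrightarrow\sum_je^{\gamma s_j}\delta_{(u_j,\zeta_j)}\quad\text{in law}. \tag{32}$$
Given $(a,W)$, the masses $e^{\gamma s_j}$ form a Poisson process with intensity proportional to $t^{-1-\gamma_c/\gamma}dt$. Their marks are independent with law $\overline\mu_{\gamma_c}\otimes\nu_{\gamma_c}$. The total mass is finite and positive, and the law of the normalized masses does not depend on $(a,W)$. This proves Theorem 2(ii).

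*Proof of Corollary 1.* By (30) and (32), $\ell^{-1}\ln\sum_{\mathbf V}e^{\gamma S}$ converges in probability to $\mathcal F(\varrho)$, where $\mathcal F(\varrho)=2+2\varrho^2$ for $\varrho\le1$ and $\mathcal F(\varrho)=4\varrho$ for $\varrho\ge1$. Since $1/\sum w^2=(\sum e^{\gamma S})^2/\sum e^{2\gamma S}$ and $\ln M\sim2\ell$, the required limit is $\mathcal F(\varrho)-\mathcal F(2\varrho)/2$. This is the stated function. ∎

### 6.6 Proof of Theorem 3

We first need a uniform moment bound.

**Lemma 6.** *For every $\gamma>0$, the sequence $\mathbb E\int\zeta^4\,\Pi_n(du\,d\zeta)$ is bounded.*

*Proof.* Put
$$\xi_*=\max_{|z|\le R+K}|\xi(z)|,\qquad\xi^\sharp=\max_y\kappa(y)|\xi(y)|,\qquad m_4=\mathbb E\sum_{x\in\mathbf V}w(x)\xi(x)^4 .$$
We have $\mathbb E\xi_*^8\le C\ell^4$ and $\mathbb E(\xi^\sharp)^4\le3\sum\kappa^4\le C$. By (14) and (15), the quantity in the lemma is at most $Cm_4+3/M+C\ell^2R^{-1/2}$. So it suffices to bound $m_4$.

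Let $\partial_x=\partial/\partial\xi(x)$. Gaussian integration by parts gives
$$m_4=3\,\mathbb E\sum_xw(x)\xi(x)^2+\gamma\,\mathbb E\sum_{x,x'}w(x)w(x')\,\xi(x)^3\,\partial_x\big(S(x)-S(x')\big).$$
From (13),
$$\begin{aligned}\partial_x\big(S(x)-S(x')\big)={}&-2\big(\kappa(0)-\kappa(x-x')\big)\xi(x)\\&+2\big(\kappa(0)\xi(0)-\kappa(x-x')\xi(x-x')\big)\\&+2\kappa(x)\big(\xi(2x)-\xi(x+x')\big).\end{aligned}$$
The first line makes a nonpositive contribution, because $\kappa$ is maximal at $0$. The other two are bounded in absolute value by $4\xi^\sharp$ and $4\kappa(x)\xi_*$. By Hölder's inequality,
$$m_4\le3m_4^{1/2}+Cm_4^{3/4}+C\,\mathbb E\Big[\xi_*^4\sum_xw(x)\kappa(x)\Big]. \tag{33}$$

Let $S_{\rm av}$ be the average of $S$ over $\mathbf V$. Jensen's inequality gives $w(x)\le R^{-2}e^{\gamma(S(x)-S_{\rm av})}$. The quadratic polynomial $S(x)-S_{\rm av}$ has $L^2$ norm $O(\sqrt\ell)$. By the tail bound used in Lemma 2, it exceeds $\ell/\gamma$ with probability at most $e^{-c\sqrt\ell}$. Hence $\mathbb Ew(x)\le R^{-1}+e^{-c\sqrt\ell}$.

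Separating $|x|\le r$ from $|x|>r$, we get $\mathbb E\sum w\kappa\le C/r$. Since $\sum w\kappa\le1$, the Cauchy–Schwarz inequality bounds the last term of (33) by $C\ell^2r^{-1/2}\to0$. As $m_4$ is finite for each $n$, (33) shows that it is bounded. ∎

By (A1),
$$\widehat f(x_0)-f(x_0)=\sigma\int\zeta\,d\Pi_n+O(h^\beta).$$
Truncating $\zeta$ at level $J$ changes this integral by $O(J^{-3})$ in $L^1$, uniformly in $n$, by Lemma 6. The same holds for $\Pi$. Theorem 2 therefore gives
$$\Big(\xi(0),\int\zeta\,d\Pi_n\Big)\longrightarrow\Big(a_0,\int\zeta\,d\Pi\Big)\quad\text{in law}.$$
By (8), the last integral equals $qa_0$ if $\gamma\le\gamma_c$, and $qa_0+\sqrt{1-q}\sum_jp_jG_j$ if $\gamma>\gamma_c$. This proves (ii), and it proves (i) in probability.

By Jensen's inequality and Lemma 6, the variables $\int\zeta\,d\Pi_n$ are bounded in $L^4$, so their squares are uniformly integrable. This gives (i) in $L^2$ and the convergence of the risk. Formula (11) follows from $\mathbb E\sum_jp_j^2=1-\gamma_c/\gamma$. ∎
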